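# RELAXATION OF IMPULSIVE VOLTERRA EQUATIONS WITH AN UNRESTRICTED NUMBER OF SWITCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Volterra equation in which every switching of a piecewise constant control produces an impulse, and we let the switchings become arbitrarily numerous and uniformly small. The control fields are smooth, and the impulses are transmitted by a bounded scalar kernel from a class that contains the completely monotone ones. We determine all continuous uniform limits of trajectories that lie in an explicit open dense subset of the state space. When the jumps follow the flows of the fields and the kernel has finite slope at the origin, the limits are governed by Lie brackets, as for ordinary differential equations. When the slope is infinite, rapid switching also produces a one-sided drift along the second fundamental form of a foliation, and we prove that nothing else is produced. For such kernels we deduce a convexity criterion for tracking arbitrary curves, a replacement for the Frobenius condition, and a curvature inequality in the maximum principle. For Caputo equations with unbounded controls, we find the limit velocities under a generic nondegeneracy condition; they depend on the order of the equation.

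## 1. Introduction.

In this paper, we determine the motions that a Volterra system with impulses can approximate when there is no bound on the number of switchings of its control.

Belbas and Schmidt [BS1] studied Volterra equations in which each switching leaves an impulse that depends on the values of the control before and after it. They proved first-order optimality conditions for fixed switching times; variable times are treated in [BS2]. If the number of switchings is free as well, one must first know the limits of trajectories.

For ordinary differential equations, this question underlies the theory of impulsive control [MR], and it is answered by Lie brackets. If the control fields commute (the Frobenius condition), and in particular if there is only one field, the state depends continuously on the control in the uniform norm [SU, BR1]. In general, rapid oscillation adds the brackets to the available velocities [HH, KJ, BR2]. It cannot move the state across the leaves of a foliation to which the fields are tangent.

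We show that memory can change this answer, even when the kernel $K$ is continuous. Let $K$ be a scalar kernel, for example a completely monotone one with $K(0)=1$, and let the jumps follow the flows of the control fields. Between switchings, the equation can be written as $x'+Ax=F[x]$, where $A$ is a memory operator and $F$ is the drift. If $K'(0^+)$ is finite, rapid switching adds only Lie brackets on an open dense set. If $K'(0^+)=-\infty$, there are an open dense set $\Omega$ and an involutive distribution $\Delta$ on it such that a Lipschitz curve $y$ in $\Omega$ is a limit of trajectories with small switchings if and only if
$$y'+Ay-F[y]\ \in\ \Delta_y+\operatorname{cone}\{\nabla_XX(y):X\text{ tangent to }\Delta\},\qquad \nabla_XY:=(DY)X. \tag{1.1}$$
The distribution $\Delta$ may be larger than the one generated by brackets. Our main result, theorem 6.1, also characterizes the limits in $\Omega$ that are merely continuous.

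Kernels of infinite slope include the Mittag-Leffler and stretched exponential relaxation functions of materials with memory. For them, integrability of the fields no longer suffices to confine the state. For example, a foliation by saddle surfaces can be crossed in both directions, while a foliation by elliptic paraboloids can be crossed only inwards. If the jumps are additive, one scalar control can suffice to approximate every continuous curve in $\mathbb R^n$.

Several ingredients have predecessors.

- Enlarging a family of fields step by step is the method of Lie saturation [JK]; see also [AG].
- The terms $\nabla_XX$ occur in the control of second-order mechanical systems [LM], where curvature of a foliation produces a drift under vibration [BR3]. A related term appears in the renormalization of singular stochastic Volterra equations [BF].
- Our necessity proof starts from the chain rule with remainder for nonlocal derivatives [GLS, VZ]. Invariance of convex sets for Volterra equations is studied in [AL].
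- Averaging and the maximum principle for weakly singular equations are treated in [LL] and [LY], respectively.

To our knowledge, neither direction of (1.1) has been proved before.

Sections 2 and 3 contain the setting. Sections 4 through 6 prove the relaxation theorem, and sections 7 and 8 give its consequences. Section 9 treats fractional differential equations. We do not characterize discontinuous limits, or limits that leave $\Omega$.

## 2. Statement of the problem.

A *policy* consists of an integer $N$, times $0=\tau_0<\tau_1<\dots<\tau_{N+1}=T$, and a control $u(t)=a_i\in\mathbb R^m$ on $(\tau_{i-1},\tau_i]$. The first value $a_1$ is prescribed. The corresponding *trajectory* in $\mathbb R^n$ is defined by
$$x(s)=x_0+\int_0^sK(s-t)F[x](t)\,dt+\sum_{0<\tau_i<s}K(s-\tau_i)\,G\big(x(\tau_i^-),a_{i+1}-a_i\big). \tag{2.1}$$
We write $*$ for convolution on $[0,T]$ and $\|\cdot\|$ for the supremum norm. Smooth means $C^\infty$. We assume:

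**(C1)** $K+\ell*K=1$, where $\ell\in L^1(0,T)$ is nonnegative, nonincreasing and right-continuous.

**(C2)** $F$ maps piecewise continuous functions into $L^\infty$, and
$$|F[x](t)-F[\tilde x](t)|\le C_F\sup_{s\le t}|x(s)-\tilde x(s)|.$$

**(C3)** There are smooth vector fields $g_1,\dots,g_m$ such that, with $gb:=\sum b_jg_j$, either
$$G(x,b)=\exp(gb)x-x\quad\text{(flow law)},\qquad\text{or}\qquad G(x,b)=g(x)b\quad\text{(additive law)}.$$
For the additive law we assume $\ell(0^+)=\infty$.

Here $\exp(X)$ is the time-one flow of $X$. Condition (C1) holds for every completely monotone $K$ with $K(0)=1$ [GLS, chapter 5]. It implies $K'(0^+)=-\ell(0^+)$, so we speak of *finite* or *infinite slope*. The kernels $e^{-t^\beta}$ and $E_\beta(-t^\beta)$, $0<\beta<1$, have infinite slope.

A continuous curve $y$ on $[0,T]$ is a *limit curve* if it is a uniform limit of trajectories for which $\max_i|a_{i+1}-a_i|\to0$. The set of limit curves is closed under uniform convergence. Our problem is to describe it.

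**Remark 2.1.** The terms $h(s)+\int_0^sf(s,t,x(t))dt$ of [BS1] are covered if $h$ is Lipschitz and $f,f_s$ are continuous and uniformly Lipschitz in $x$. If $e(s)$ denotes their sum, take $x_0=h(0)$ and $F[x]=e'+\ell*e'$.

**Remark 2.2.** Put $z(s)=\sum_{0<\tau_i<s}K(s-\tau_i)(a_{i+1}-a_i)$. By (C1),
$$u=a_1+z+\ell*z. \tag{2.2}$$
The pair $(x,z)$ solves an equation of the form (2.1) with the fields $(g_j,e_j)$, where $e_j$ is the standard basis of $\mathbb R^m$. We call it the *extended system*. Uniform convergence of $z$ is equivalent to that of $u$. Thus our results also describe joint limits of state and control, and they allow $F$ to depend on $u$. If the limit control takes values in the interior of a set $U$, the approximating controls eventually take values in $U$.

## 3. Elementary properties of the state equation.

For $t<0$ we set $x(t)=x_0$ and $F[x](t)=0$. Let $\Pi$ be the measure on $(0,T]$ with $\Pi((t,T])=\ell(t)$ for $t<T$. Its total mass is $\ell(0^+)$. Define
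$$d_rx(t)=x(t-r)-x(t),\qquad Ax(t)=-\int d_rx(t)\,\Pi(dr),\qquad \mathcal Dx=x'+Ax,$$
$$L(\delta)=\int\min(r,\delta)\,\Pi(dr)=\int_0^\delta\ell(t)\,dt .$$
Then $\int r\,\Pi(dr)<\infty$, $L(0^+)=0$, and $\delta\ell(\delta)\le L(T)$. For $e$ of bounded variation, $\int_a^b|d_re|\,dt\le\min(r,b-a)\operatorname{Var}(e;[a-r,b])$. Hence
$$\int_a^b\!\!\int_{(0,\delta]}|d_re|\,\Pi(dr)\,dt\le L\big(\min(\delta,b-a)\big)\operatorname{Var}(e;[a-\delta,b]). \tag{3.1}$$

**Lemma 3.1.** *The kernel $K$ is absolutely continuous and $K(0)=1$. If $e$ is Lipschitz and vanishes for $t\le0$, then $K*\mathcal De=e$. Equation (2.1) is equivalent to the requirement that $x$ be absolutely continuous between switchings, with*
$$x'+Ax=F[x]\ \text{ a.e.},\qquad x(\tau_i^+)-x(\tau_i^-)=G(x(\tau_i^-),a_{i+1}-a_i). \tag{3.2}$$

*Proof:* The Volterra operator $I+\ell*$ is invertible on $L^1$. If $k+\ell*k=\ell$, then $K=1-1*k$, which proves the first statement. For $e$ of bounded variation vanishing for $t\le0$, Fubini's theorem gives
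$$\int_0^sAe\,dt=\int\Pi(dr)\int_{s-r}^se\,dt=(\ell*e)(s).$$
The other statements follow by applying $I+\ell*$ and using (C1). ///

In particular, $K*w$ has Lipschitz constant at most $C\|w\|$.

**Lemma 3.2.** *If $H$ satisfies (C2), the equation $y=x_0+K*H[y]$ has a unique continuous solution. If $x=x_0+K*H[x]+e$, then $\|x-y\|\le C\|e\|$.*

*Proof:* In the norm $\sup_t e^{-\mu t}|x(t)|$, the map $x\mapsto K*H[x]$ has Lipschitz constant at most $C_H\int_0^T|K(t)|e^{-\mu t}dt$. This is less than $1/2$ for large $\mu$. ///

When approximating a given curve, we always multiply the fields by a cutoff and compose $F$ with the projection onto a large ball. All data are then bounded and Lipschitz. The approximants converge uniformly, so they eventually solve the original equation.

## 4. Rapidly oscillating controls.

The *generators* are the fields $\pm g_j$ and, for the additive law, also the fields $-\nabla_{g_j}g_j$. Let $\mathcal W$ be the smallest set of smooth fields on $\mathbb R^n$ that contains the generators and has the following properties:

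**(W1)** It is closed under sums, multiplication by nonnegative smooth functions, and passage to locally uniform limits that are smooth.

**(W2)** If $\pm X,\pm Y\in\mathcal W$, then $[X,Y]=\nabla_XY-\nabla_YX\in\mathcal W$.

**(W3)** (Required only for infinite slope.) If $\pm X\in\mathcal W$, then $\nabla_XX\in\mathcal W$.

For a set $\mathcal G$ of smooth fields, a *$\mathcal G$-curve* is a continuous solution on $[0,T]$ of
$$y=x_0+K*\Big(F[y]+\sum_j\beta_jW_j(y)\Big),$$
where the sum is finite, $W_j\in\mathcal G$, and $0\le\beta_j\in L^\infty$. We call $\mathcal G$ *admissible* if all $\mathcal G$-curves are limit curves. By lemma 3.2, bounded a.e. convergence of the coefficients $\beta_j$ gives uniform convergence of the curves.

**Lemma 4.1.** *The set of generators is admissible.*

*Proof:* It suffices to treat $y=x_0+K*(F[y]+V(\cdot,y))$ with
$$V(t,x)=g(x)w(t)-\sum_j\beta_j(t)\nabla_{g_j}g_j(x),$$
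where $w$ and $\beta_j\ge0$ are continuous, and $\beta_j=0$ for the flow law.

Starting at each time $t_i=i\delta\in(0,T)$, make a cluster of switchings at distance $\eta$ from one another. The first has size $\delta w(t_i)$. It is followed, for each $j$, by a pair of sizes $\pm(\delta\beta_j(t_i))^{1/2}e_j$. Two immediately successive additive jumps of sizes $\pm se_j$ move $x$ to $x-s^2\nabla_{g_j}g_j(x)+O(s^3)$.

Since $K$ is continuous, we can choose $\eta$ so small that the state changes by at most $\delta^2$ between consecutive switchings of a cluster. The jumps in the $i$-th cluster then add up to $\delta V(t_i,x(t_i^-))+O(\delta^{3/2})$. An unfinished cluster contributes $O(\delta^{1/2})$. After decreasing $\eta$ further, we have, uniformly as $\delta\to0$,
$$x(s)=x_0+(K*F[x])(s)+\delta\sum_{t_i<s}K(s-t_i)V(t_i,x(t_i^-))+o(1).$$
By this formula, the oscillation of $x$ on intervals of length $\delta$ tends uniformly to zero. The sum therefore equals $K*V(\cdot,x)+o(1)$, and lemma 3.2 gives $x\to y$. ///

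In the next lemma, $\omega\to\infty$ along a sequence, and $\varepsilon=\varepsilon(\omega)\to0$.

**Lemma 4.2.** *Let $H$ be bounded and satisfy (C2). Let $X$ be a matrix of compactly supported smooth fields, and let $\beta\in C_c^\infty(0,T)$. For each $\omega$, let $w\in L^\infty$ and a smooth function $\psi(t,\zeta)$, vanishing for $t\le0$, satisfy*
$$|w|\le C\varepsilon\omega,\qquad|\psi|+|\psi_\zeta|\le C\varepsilon .$$
*Suppose that, uniformly in $(t,\zeta)$,*
$$R(t,\zeta):=X(\zeta+\psi(t,\zeta))w(t)-\mathcal D[\psi(\cdot,\zeta)](t)=\beta^2\big[V(\zeta)+\operatorname{Re}(\gamma_\omega e^{2i\omega t}\tilde V(\zeta))\big]+o(1), \tag{4.1}$$
*where $|\gamma_\omega|\le1$, and $V$ (real) and $\tilde V$ (complex) are fixed compactly supported smooth fields. Then the solutions of $x=x_0+K*(H[x]+X(x)w)$ converge uniformly to the solution of $y=x_0+K*(H[y]+\beta^2V(y))$.*

*Proof:* Define $\xi$, equal to $x_0$ for $t\le0$, by
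$$\xi=x-e,\qquad e(t)=\psi(t,\bar\xi(t)),\qquad\bar\xi(t)=\omega\int_{t-2/\omega}^{t-1/\omega}\xi(s)\,ds .$$
Because of the delay, this determines $\xi$ step by step, and $\xi$ is Lipschitz. Lemma 3.1, applied to $e$, gives
$$\xi=x_0+K*\big(H[x]+R(\cdot,\bar\xi)+E\big), \tag{4.2}$$
where
$$E=[X(\xi+e)-X(\bar\xi+e)]w-\psi_\zeta\bar\xi'-\int\big[\psi(t-r,\bar\xi(t))-\psi(t-r,\bar\xi(t-r))\big]\Pi(dr).$$
Let $M$ be the Lipschitz constant of $\xi$. Then $|\xi-\bar\xi|\le2M/\omega$ and $|\bar\xi'|\le M$, so $|E|\le C\varepsilon M$. By (4.2), $M\le C+C\varepsilon M$. Thus $M$ stays bounded and $E\to0$.

Every subsequence therefore has a further subsequence along which $\xi$, $\bar\xi$ and $x$ converge uniformly to a common limit. By (4.1), (4.2) and the Riemann–Lebesgue lemma, this limit solves the equation for $y$. It equals $y$ by uniqueness. ///

**Lemma 4.3.** *Let $\mathcal G$ be admissible and contain $\pm X_1,\pm X_2$. Then $\mathcal G$ remains admissible when we add (a) $[X_1,X_2]$, or (b) $\nabla_{X_1}X_1$, provided in case (b) that the slope is infinite.*

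*Proof:* We may take the coefficient of the new field to be $\beta^2$, with $\beta\in C_c^\infty(0,T)$. We include the other terms in $H$. The curves $x$ of lemma 4.2 are then $\mathcal G$-curves, so it is enough to find $\psi$ and $w$. Put
$$\hat A(\omega)=\int(1-e^{-i\omega r})\,\Pi(dr).$$
By dominated convergence, $\hat A(\omega)=o(\omega)$.

(a) Take $\varepsilon^2\omega=2$ and
$$\theta=\varepsilon\beta(\cos\omega t,\sin\omega t),\qquad w=\mathcal D\theta,\qquad\psi=\theta_1X_1(\zeta)+\theta_2X_2(\zeta).$$
We have $\mathcal D(\beta e^{i\omega t})=(i\omega+\hat A(\omega))\beta e^{i\omega t}+O(1)$. Hence, with $\vartheta=\pi/2$,
$$\varepsilon w=2\beta\big(\cos(\omega t+\vartheta),\sin(\omega t+\vartheta)\big)+o(1).$$
Taylor's formula gives $R=\sum_{j,k}\theta_jw_k\nabla_{X_j}X_k+O(\varepsilon)$. This has the form (4.1), with
$$V=\cos\vartheta\,(\nabla_{X_1}X_1+\nabla_{X_2}X_2)+\sin\vartheta\,[X_1,X_2]. \tag{4.3}$$
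We have kept $\vartheta$ in this formula for use in section 9.

(b) The mean of $\operatorname{Re}\hat A$ over $[0,\omega]$ is $\int\big(1-\frac{\sin\omega r}{\omega r}\big)\Pi(dr)$. Since $\Pi$ has infinite mass, this tends to infinity by Fatou's lemma. Choose a sequence along which $\operatorname{Re}\hat A(\omega)\to\infty$. Take $\varepsilon^2\operatorname{Re}\hat A(\omega)=2$ and
$$\theta=\varepsilon\beta\cos\omega t,\qquad w=\mathcal D\theta,\qquad\Phi(t)=\exp(\theta(t)X_1)\zeta,\qquad\psi=\Phi-\zeta .$$
The terms containing $\theta'$ cancel in $R$, and therefore
$$R=\int\big[d_r\Phi-X_1(\Phi)\,d_r\theta\big]\Pi(dr)=\Big(\tfrac12\nabla_{X_1}X_1(\zeta)+O(\varepsilon)\Big)\int(d_r\theta)^2\,\Pi(dr).$$
Now $d_r\theta=\varepsilon\beta\operatorname{Re}\big(e^{i\omega t}(e^{-i\omega r}-1)\big)+O(\varepsilon r)$, and $\int|e^{-i\omega r}-1|^2\Pi(dr)=2\operatorname{Re}\hat A(\omega)$. Consequently
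$$\int(d_r\theta)^2\,\Pi(dr)=2\beta^2\big(1+\operatorname{Re}(\gamma_\omega e^{2i\omega t})\big)+O(\varepsilon^2),\qquad|\gamma_\omega|\le1 .$$
Thus (4.1) holds with $V=\tilde V=\nabla_{X_1}X_1$. ///

**Theorem 4.1.** *Under (C1)–(C3), every $\mathcal W$-curve is a limit curve.*

*Proof:* A $\mathcal G$-curve uses only finitely many fields, so the union of a chain of admissible sets is admissible. By lemma 4.1 and Zorn's lemma, some maximal admissible set contains the generators.

This set is closed under sums and nonnegative multiples, since these create no new curves. It is closed under limits by lemma 3.2, applied to the equation with the limit field. It satisfies (W2) and (W3) by lemma 4.3. Hence it contains $\mathcal W$. ///

## 5. The cone of velocities.

We call $X$ *two-sided* if $\pm X\in\mathcal W$. The two-sided fields form a Lie algebra and a module over the smooth functions. Define
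$$\mathcal C(x)=\{W(x):W\in\mathcal W\},\qquad\Delta_x=\{X(x):X\text{ two-sided}\}.$$
The dimension of $\Delta_x$ is lower semicontinuous, so it is locally constant on an open dense set. There, $\Delta$ is a smooth involutive distribution.

For finite slope, let $\Omega$ be the open dense set on which the Lie algebra generated by the $g_j$ has locally constant rank. The fields tangent to this Lie distribution on $\Omega$ satisfy (W1) and (W2). Hence both $\mathcal C$ and $\Delta$ coincide with it on $\Omega$.

In the rest of this section the slope is infinite. Where $\dim\Delta$ is locally constant, the leaves have the second fundamental form
$$\mathrm{II}_x(X,Y)=\nabla_XY(x)\bmod\Delta_x ,$$
which is a symmetric bilinear map on $\Delta_x$. Let $\mathcal N_x=\{v\in\Delta_x:\mathrm{II}_x(v,\cdot)=0\}$. We define $\Omega$ as the set of points $x$ near which $\dim\Delta$ and $\dim\mathcal N$ are constant, and at which some $\lambda\perp\Delta_x$ satisfies
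$$\lambda\cdot\mathrm{II}_x(v,v)>0\qquad\text{for all }v\in\Delta_x\setminus\mathcal N_x . \tag{5.1}$$

**Lemma 5.1.** *The set $\Omega$ is open and dense. Near a point of $\Omega$, let $X_1,\dots,X_q$ be two-sided fields that form a basis of $\Delta$ modulo $\mathcal N$. Then, with $P\ge0$ denoting a positive semidefinite matrix,*
$$\mathcal C(x)=\Delta_x+\Big\{\sum_{j,k}P_{jk}\nabla_{X_j}X_k(x):P\ge0\Big\}. \tag{5.2}$$

*Proof:* Openness is clear. Suppose that $\Omega$ misses a nonempty open set $O$. After shrinking $O$, both dimensions are constant on it, $\Delta$ has a two-sided frame, fields $X_1,\dots,X_q$ as above exist with $q\ge1$, and $\mathbb R^n/\Delta$ is trivialized. Consider the linear maps
$$S(x):P\mapsto\sum P_{jk}\mathrm{II}_x(X_j,X_k).$$
Since (5.1) fails, the separation theorem shows that, for each $x\in O$, $S(x)$ annihilates some $P\ge0$ of trace 1. Choose such a $P$ of least Euclidean norm. Then $P^{1/2}$ is a semialgebraic function of $S$.

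A semialgebraic map is smooth on each member of some finite partition of its domain into embedded submanifolds [BCR]. The preimages of these submanifolds under $x\mapsto S(x)$ are locally closed and cover $O$, so one of them has an interior point. Near this point, $P^{1/2}$ is smooth in $x$. Let $\chi\not\equiv0$ be a cutoff supported there, and put $Y_j=\chi\sum_k(P^{1/2})_{jk}X_k$.

We now perform a step of facial reduction (cf. [BW]). The field $Z=\sum\nabla_{Y_j}Y_j$ is a compactly supported section of $\Delta$ over $O$, hence two-sided. For two-sided $Y$ and $s>0$, $\mathcal W$ therefore contains
$$s^{-1}\Big[\nabla_{Y_1+sY}(Y_1+sY)+\sum_{j\ge2}\nabla_{Y_j}Y_j-Z\Big]=\nabla_{Y_1}Y+\nabla_YY_1+s\nabla_YY .$$
Let $s\to0$, and then replace $Y$ by $-Y$. We find that $\nabla_{Y_1}Y+\nabla_YY_1$ is two-sided, so $\mathrm{II}(Y_1,Y)=0$. Thus $Y_1$, and likewise every $Y_j$, is a section of $\mathcal N$. This contradicts $\operatorname{tr}P=1$, and proves density.

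The right side of (5.2) is contained in $\mathcal C(x)$ by (W3). By (5.1), it is a closed convex cone. The fields in $\mathcal W$ that take values in this cone at all points of $\Omega$ satisfy (W1)–(W3). They include the generators, which are all two-sided by (W3). Hence they exhaust $\mathcal W$. ///

The next lemma isolates the directions that contribute to the memory term.

**Lemma 5.2.** *Let $\varphi$ be a submersion, defined near $x_*\in\Omega$, with $\ker D\varphi=\Delta$. On a neighborhood $O$ of $x_*$ there are coordinates $x=\Xi(c,\sigma,\rho)$, ranging over a box, with $c=\varphi(x)$ and $\ker D(c,\sigma)=\mathcal N$, such that*
$$D\varphi(x)(\tilde x-x)=M(x,\tilde x)(\tilde c-c)+B(x,\tilde x)(\tilde\sigma-\sigma,\tilde\sigma-\sigma). \tag{5.3}$$
*Here $M$ is linear, $B$ is symmetric bilinear, and both are bounded and Lipschitz on $O\times O$. Moreover, for a constant vector $\mu$,*
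$$\mu\cdot B(x,\tilde x)(v,v)\ge|v|^2,\qquad D\varphi(x)\,\mathcal C(x)=\{B(x,x)\cdot P:P\ge0\}, \tag{5.4}$$
*where $B\cdot P=\sum B_{jk}P_{jk}$. Sufficiently small switchings from a compact subset of $O$ do not change $c$.*

*Proof:* Let $Z,Z'$ be sections of $\mathcal N$, and $Y$ a section of $\Delta$. Both terms on the right side of
$$\nabla_Y\nabla_ZZ'=\nabla_Z\nabla_YZ'+\nabla_{[Y,Z]}Z'$$
lie in $\Delta$. Hence $\nabla_ZZ'$ is a section of $\mathcal N$. Thus $\mathcal N$ is involutive, and its leaves are open subsets of affine subspaces. The theorem of Frobenius gives the coordinates.

Since $\nabla_ZY\in\Delta$, the subspace $\Delta$ is constant along each leaf of $\mathcal N$. It follows that the left side of (5.3) vanishes, together with its derivative in $\tilde\sigma$, whenever $(\tilde c,\tilde\sigma)=(c,\sigma)$. Taylor's formula now gives (5.3), with $B(x,x)=\frac12D\varphi\,\partial_\sigma^2\Xi$. After shrinking $O$, (5.4) follows from (5.1) and (5.2).

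For the flow law, the last assertion holds because $g_j\in\Delta$. For the additive law, $\nabla_{g_j}g_j$ is two-sided, so $g_j\in\mathcal N$ by (5.1). The segment from $x$ to $x+g(x)b$ then lies in a leaf of $\mathcal N$. ///

We call these coordinates *adapted*. For finite slope, adapted coordinates are any coordinates $(c,\rho)$ with $c=\varphi(x)$.

## 6. Relaxation theorem.

The inclusion that describes the limit curves is
$$y'+Ay-F[y]\in\mathcal C(y),\qquad y(0)=x_0 . \tag{6.1}$$
It restricts only the components transversal to $\Delta$, so it can be given a meaning for curves that are rough along the leaves.

A continuous curve $y$ in $\Omega$ with $y(0)=x_0$ is a *generalized solution* of (6.1) if, for every $t_0\in[0,T]$, there are a neighborhood $I$ of $t_0$ in $(-\infty,T]$ and a submersion $\varphi$ near $y(t_0)$ with $\ker D\varphi=\Delta$, such that:

(a) $\varphi(y)$ has bounded variation on $I$;

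(b) $\int_I\int|D\varphi(y)\,d_ry|\,\Pi(dr)\,dt<\infty$, so that $D\varphi(y)Ay:=-\int D\varphi(y)\,d_ry\,\Pi(dr)$ belongs to $L^1(I)$;

(c) the measure $\nu=d\varphi(y)+D\varphi(y)(Ay-F[y])\,dt$ satisfies
$$\frac{d\nu}{d|\nu|}(t)\in D\varphi(y(t))\,\mathcal C(y(t))\qquad|\nu|\text{-a.e. on }I.$$

For a Lipschitz curve, these conditions say exactly that (6.1) holds a.e.

**Theorem 6.1.** (Relaxation theorem.) *Assume (C1)–(C3). A continuous curve $y:[0,T]\to\Omega$ is a limit curve of (2.1) if and only if it is a generalized solution of (6.1). In particular, a Lipschitz curve in $\Omega$ is a limit curve if and only if it satisfies (6.1) a.e. On $\Omega$, the cone $\mathcal C$ is the Lie distribution of the $g_j$ if the slope is finite, and it is given by (5.2) if the slope is infinite.*

*Proof:* Suppose that a curve $x$ stays in an adapted chart during $[t-\delta,t]$. By (5.3), the value of $D\varphi(x)(F[x]-Ax)$ at $t$ is
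$$\Psi_\delta[x]:=D\varphi(x)F[x]+\int_{(\delta,T]}D\varphi(x)\,d_rx\,\Pi(dr)+\int_{(0,\delta]}\big[M\,d_rc+B(d_r\sigma,d_r\sigma)\big]\Pi(dr), \tag{6.2}$$
where $M$ and $B$ are evaluated at $(x(t),x(t-r))$. For finite slope we take $\delta=0$ throughout, and omit everything that involves $\sigma$, $M$, $B$ or $P$.

*Step 1: necessity.* Let trajectories $x_k$ converge to $y$ as in the definition of a limit curve. Fix $t_0$ and an adapted chart $O$ around $y(t_0)$. Choose $h>0$ so that $y([t_0-3h,t_1])\subset O$, where $t_1=\min(t_0+h,T)$. For large $k$, $c_k=\varphi(x_k)$ has no jumps on this interval. By (3.2), it is absolutely continuous, and
$$c_k'=\Psi_\delta[x_k]\qquad\text{a.e. on }[t_0-2h,t_1],\quad\delta\le h . \tag{6.3}$$
For finite slope we pass to the limit directly and obtain $\nu=0$.

For infinite slope, put $V_k(a)=\operatorname{Var}(c_k;[a,t_1])$, which is finite. Multiply (6.3) by $\mu$ and integrate over $[a,t_1]$, where $a\ge t_0-2h$. The functions $c_k$ are uniformly bounded, and the first two terms of (6.2) are $O(1/\delta)$. Thus (5.4) and (3.1) give
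$$\int_a^{t_1}\!\!\int_{(0,\delta]}|d_r\sigma_k|^2\,\Pi(dr)\,dt\le \frac C\delta+CL(\delta)V_k(a-\delta). \tag{6.4}$$
Integrating the absolute value of (6.3) and using (6.4), we obtain
$$V_k(a)\le \frac C\delta+CL(\delta)V_k(a-\delta),$$
with $C$ independent of $k,a,\delta$.

Choose $\delta_*\le h/2$ with $CL(\delta_*)\le1/4$. Iterate the last inequality from $a=t_0-h$, using $\delta=2^{-j}\delta_*$ at step $j\ge0$. The remainder after $j$ steps is at most $4^{-j}V_k(t_0-2h)$, which tends to zero. Therefore
$$V_k(t_0-h)\le2C/\delta_* .$$
Put $I=[t_0-h/2,t_1]$. By (6.4), the integrals $\int_I\int_{(0,\delta_*]}|d_r\sigma_k|^2\,\Pi(dr)\,dt$ are bounded. By (5.3) and (3.1), so are the integrals in (b) for $x_k$. Lower semicontinuity of the variation and Fatou's lemma give (a) and (b) for $y$.

Now choose $\delta_k\to0$ with $\ell(\delta_k)\|x_k-y\|\to0$, and take $\delta=\delta_k$ in (6.3). The first two terms of (6.2) converge in $L^1(I)$ to $D\varphi(y)(F[y]-Ay)$. The term containing $M$ tends to zero in $L^1(I)$ by (3.1). Along a subsequence, the measures
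$$\Big(\int_{(0,\delta_k]}d_r\sigma_k\otimes d_r\sigma_k\,\Pi(dr)\Big)dt$$
converge weakly on $I$ to a positive semidefinite matrix measure $dP$. Also, $B(x_k(t),x_k(t-r))\to B(y(t),y(t))$ uniformly for $r\le\delta_k$. Hence $\nu=B(y,y)\cdot dP$, and (c) follows from (5.4).

*Step 2: sufficiency for Lipschitz curves.* Let $v=y'+Ay-F[y]$, a bounded function with $v\in\mathcal C(y)$ a.e. Then $y=x_0+K*(F[y]+v)$. Divide $[0,T]$ into finitely many short intervals. On each, (5.2) gives
$$v(t)=\sum_jw_j(t)Y_j(y(t))+\sum_{j,k}P_{jk}(t)\nabla_{X_j}X_k(y(t)),$$
where the $Y_j$ are a two-sided frame of $\Delta$. We take $P(t)\ge0$ of least norm, so that it is measurable. By (5.1), $P$ and $w$ are bounded.

Approximate $P$ uniformly by positive semidefinite functions with finitely many values. The corresponding solutions are $\mathcal W$-curves, and they converge to $y$ by lemma 3.2. Theorem 4.1 shows that $y$ is a limit curve.

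*Step 3: sufficiency in general.* It remains to approximate a generalized solution $y$ uniformly by Lipschitz solutions. Write
$$\mathcal E_\delta(\sigma;[a,b])=\int_{(0,\delta]}\int_{a+r}^b|d_r\sigma|^2\,dt\,\Pi(dr).$$
By compactness, there is $h>0$ with the following property. For each $s\in[0,T]$, with $s'=\min(s+h,T)$, the arc $y([s-2h,s'])$ lies in an adapted chart in which (a)–(c) hold on $[s-2h,s']$.

Let $(c,\sigma,\rho)$ be the coordinates of this arc. By (a), (b), (5.3) and (5.4), $\mathcal E_\delta(\sigma;[s-2h,s'])$ is finite, so it tends to zero with $\delta$. The measure $\nu$ has no atoms. Thus (c) and (5.4) provide a continuous nondecreasing matrix function $P$, constant for $t\le0$, with $\nu=B(y,y)\cdot dP$. Putting $s_1=s-h/2$, we have
$$dc=\Psi_{h/2}[y]\,dt+B(y,y)\cdot dP\qquad\text{on }[s_1,s']. \tag{6.5}$$

We call a sequence of continuous curves $y_k$, converging uniformly to $y$, *tight* on an interval $J$ if, in adapted coordinates and after finitely many terms are discarded,
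$$\sup_k\operatorname{Var}(c_k;J)<\infty,\qquad\lim_{\delta\to0}\sup_k\mathcal E_\delta(\sigma_k;J)=0 .$$
This does not depend on the chart. Indeed, under a change of adapted coordinates the new $c$ is locally a function of $c$, the new $\sigma$ is locally a function of $(c,\sigma)$, and (3.1) controls the increments of $c$.

Suppose that $y_k$ are Lipschitz solutions up to time $s$, converging uniformly to $y$ and tight on $[s-h,s]$. For $s=0$ we take $y_k\equiv x_0$. We shall construct such a sequence up to time $s'$; finitely many repetitions then finish the proof.

Let the superscript $(k)$ denote the average over $[t-1/k,t]$. Let $\chi$ be Lipschitz, with $0\le\chi\le1$, $\chi=0$ for $t\le s_1$, and $\chi=1$ for $t\ge s$. On $[s-h,s']$ set
$$(\tilde\sigma_k,\tilde\rho_k)=(1-\chi)(\sigma_k,\rho_k)+\chi\,(\sigma^{(k)},\rho^{(k)}).$$
These functions are Lipschitz and converge uniformly to $(\sigma,\rho)$. By tightness and Jensen's inequality,
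$$\lim_{\delta\to0}\sup_k\mathcal E_\delta(\tilde\sigma_k;[s-h,s'])=0. \tag{6.6}$$
Keep $\tilde y_k=y_k$ up to time $s_1$. After that time, determine $\tilde y_k=\Xi(\tilde c_k,\tilde\sigma_k,\tilde\rho_k)$ from
$$d\tilde c_k=\Psi_{h/2}[\tilde y_k]\,dt+B(\tilde y_k,\tilde y_k)\cdot dP^{(k)} . \tag{6.7}$$
To make this equation globally defined, we project the first argument of $\Xi$ onto a compact sub-box that contains the values of $c$ in its interior. The factor $d_r\tilde c_k$ in (6.2) is left unchanged.

Let $\mathcal T[e]$ be a primitive of the right side of (6.7), with a continuous function $e$ of bounded variation in place of $\tilde c_k$. There is a nondecreasing function $\varpi$, independent of $k$, with $\varpi(0^+)=0$, such that for $s_1\le a<b\le s'$,
$$\begin{aligned}\operatorname{Var}(\mathcal T[e];[a,b])&\le\varpi(b-a)\big(1+\operatorname{Var}(e;[s-h,b])\big),\\ \operatorname{Var}(\mathcal T[e]-\mathcal T[\bar e];[a,b])&\le\varpi(b-a)\big(1+\operatorname{Var}(e;[s-h,b])\big)\operatorname{Var}(e-\bar e;[a,b]),\end{aligned} \tag{6.8}$$
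where in the second line $e=\bar e$ up to time $a$. To verify this, note that all coefficients are bounded and Lipschitz, and estimate the terms as follows.

- The first two terms of (6.2) give a factor $C(b-a)$.
- The term containing $M$ gives a factor $CL(b-a)$, by (3.1).
- The term containing $d_r\tilde\sigma_k$ gives at most $C\mathcal E_\delta(\tilde\sigma_k)+C(b-a)\ell(\delta)$ for every small $\delta$, and (6.6) applies.
- The last term of (6.7) is controlled by the modulus of continuity of $\operatorname{tr}P$.

The same estimates hold for the limiting data $\sigma,\rho,P$.

Applied on successive intervals with $\varpi\le1/2$, the first estimate bounds the variation of solutions uniformly in $k$. The contraction principle then gives existence and uniqueness on $[s_1,s']$, and the first estimate gives equicontinuity. Each $\tilde c_k$ is absolutely continuous and satisfies
$$|\tilde c_k'(t)|\le C_k+C\int_{s_1}^t\ell(t-r)|\tilde c_k'(r)|\,dr,$$
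so it is Lipschitz by Gronwall's lemma.

We can pass to the limit in the integrated form of (6.7) along any uniformly convergent subsequence, because the range $r\le\delta$ contributes uniformly little by (3.1) and (6.6). The limit solves (6.5), so it equals $c$ by uniqueness. Thus $\tilde y_k\to y$, and the projection is eventually inactive.

By (6.2), (6.7) and (5.4), the $\tilde y_k$ are then Lipschitz solutions of (6.1) up to time $s'$. They are tight on $[s-h,s']$, which contains $[s'-h,s']$. This completes the induction. ///

## 7. Tracking and dependence on the control.

We call a foliation of codimension $d\ge1$ *convex* if it has $d$ pointwise independent smooth normal fields $\lambda_j$ such that $\lambda_j\cdot\nabla_XX\ge0$ for every tangent field $X$. For $d=1$, its leaves are locally convex hypersurfaces.

**Theorem 7.1.** *Assume (C1)–(C3) and infinite slope. The following are equivalent:*

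(i) *There is an open dense set in which every continuous curve $y$ is a limit curve, with $x_0=y(0)$.*

(ii) *On no nonempty open set are the generators tangent to a convex foliation.*

*Proof:* Suppose that $\Delta_x\ne\mathbb R^n$ at some $x\in\Omega$. The normal vectors satisfying (5.1) form a nonempty open set, which therefore contains a basis of $\Delta_x^\perp$. Extending this basis to normal fields shows that the foliation defined by $\Delta$ is convex near $x$. Thus (ii) forces $\Delta=\mathbb R^n$ on $\Omega$, and theorem 6.1 gives (i).

Conversely, let the generators be tangent to a convex foliation of $O$. The fields with $\lambda_j\cdot W\ge0$ on $O$ for all $j$ satisfy (W1)–(W3), so they include $\mathcal W$. Take any $x_0\in O\cap\Omega$. A curve that leaves $x_0$ with a large multiple of the velocity $-\lambda_1(x_0)$, and stops after a short time, violates (6.1). Hence (i) fails. ///

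**Example 7.1.** In $\mathbb R^3$, take the flow law and the commuting fields $g_1=(1,0,x_1)$, $g_2=(0,1,\pm x_2)$. For finite slope, $\mathcal C=\operatorname{span}(g_1,g_2)$. For infinite slope, the sign $+$ gives $\mathcal C=\operatorname{span}(g_1,g_2)+\mathbb R_+e_3$, and the sign $-$ gives $\mathcal C=\mathbb R^3$.

**Example 7.2.** Take $n\ge2$ and the single field $g=(1,x_1,\dots,x_1^{n-1})$. Then $\nabla_gg=g'$ and $[g,g^{(j)}]=g^{(j+1)}$ for $j\ge1$, where the derivatives are taken in $x_1$. With the flow law, $\mathcal C=\mathbb Rg$ for finite slope and $\mathcal C=\mathbb Rg+\mathbb R_+g'$ for infinite slope. With the additive law and infinite slope, every continuous curve starting at $x_0$ is a limit curve.

In both examples, $\Omega$ is the whole space. We next identify the condition that replaces the Frobenius condition $[g_j,g_k]=0$.

**Theorem 7.2.** *Assume (C1), the flow law, and infinite slope. The limit control determines the limit state, in the sense that for every $x_0$ and every $F$ satisfying (C2), two limit curves of the extended system with the same $z$ coincide, if and only if $\nabla_{g_j}g_k\equiv0$ for all $j,k$.*

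*Proof:* If some $\nabla_{g_j}g_k(x_0)\ne0$, then by polarization one of the fields $W=[g_j,g_k]$ or $W=\nabla_{gb}(gb)$ is nonzero at $x_0$. The field $(W,0)$ belongs to the set $\mathcal W$ of the extended system. Take $F=0$. By theorem 4.1, both $x\equiv x_0$ and the solution of $x=x_0+\varepsilon K*W(x)$, for small $\varepsilon>0$, occur as limits with $z=0$.

If all $\nabla_{g_j}g_k$ vanish, then for the extended system $\mathcal C=\Delta=\mathcal N$ is the span of the $(g_j,e_j)$, and $\Omega$ is the whole space. We may use $\rho=z$ in adapted coordinates. A limit curve then satisfies (6.5) without $\sigma$ and $P$, and the second estimate in (6.8) shows that $z$ determines $c$. ///

## 8. Maximum principle.

Let $F[x](t)=f(t,x(t))$. We minimize
$$J=\int_0^Tf_0(t,x(t))\,dt+\phi(x(T))$$
over all policies with values in a set $U\subset\mathbb R^m$, the number and times of the switchings being free. The functions $f,f_0,\phi$ and their first derivatives in $x$ are assumed continuous.

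Given a policy and its trajectory $x$, put $G_i=G_x(x(\tau_i^-),a_{i+1}-a_i)$. We define the co-state by the backward Volterra equation
$$p(t)=K(T-t)\nabla\phi(x(T))+\int_t^TK(s-t)\big[\nabla_xf_0+f_x^{\top}p\big](s)\,ds+\sum_{t<\tau_i<T}K(\tau_i-t)G_i^{\top}p(\tau_i^+). \tag{8.1}$$

**Theorem 8.1.** *Assume (C1)–(C3) and the differentiability above. Let a policy be optimal, and let $a_i$ be an interior point of $U$. If $(W(x),0)$ belongs to the set $\mathcal W$ of the extended system, then*
$$p(t)\cdot W(x(t))\ge0\qquad\text{for }\tau_{i-1}<t<\tau_i .$$
*In particular, the matrix $\big(p\cdot\nabla_{g_j}g_k\big)$ is symmetric on this interval. For infinite slope it is positive semidefinite, and for the additive law it is zero.*

*Proof:* Choose $t_1<t_2$ in $(\tau_{i-1},\tau_i)$ such that $(x,z)$ is differentiable at $t_1$. For small $\varepsilon>0$, let $x^\varepsilon$ solve (2.1) with the same policy and with $f$ replaced by $f+\varepsilon1_{[t_1,t_2]}W$.

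We restart (3.2) at $t_1$, replacing the past by the constant $x(t_1)$. This adds to the drift the term
$$\int_{r>t-t_1}\big(x(t-r)-x(t_1)\big)\Pi(dr).$$
It is bounded, because $|x(s)-x(t_1)|\le C(t_1-s)$ for $s<t_1$. The same is true for $z$. Thus theorem 4.1 applies to the extended system on $[t_1,t_2]$.

By (2.2), we obtain policies with $u_k\to a_i$ and $x_k\to x^\varepsilon$ uniformly on $[t_1,t_2]$. We switch back to $a_i$ at $t_2$ and continue with the original policy. For large $k$ these policies take values in $U$. Gronwall's lemma, applied to the integrated form of (3.2) on each remaining interval, gives $x_k\to x^\varepsilon$ uniformly on $[0,T]$. Hence $J(x^\varepsilon)\ge J(x)$.

The derivative $\xi$ of $x^\varepsilon$ at $\varepsilon=0$ satisfies
$$\xi(s)=\int_0^sK(s-t)\big[f_x\xi+1_{[t_1,t_2]}W(x)\big]dt+\sum_{0<\tau_j<s}K(s-\tau_j)G_j\xi(\tau_j^-).$$
Write this as $\xi(s)=\int_{[0,s)}K(s-t)\,dm_1(t)$, and write (8.1) as $p(t)=\int_{(t,T]}K(s-t)\,dm_2(s)$. Fubini's theorem gives $\int p\cdot dm_1=\int\xi\cdot dm_2$. After the common terms are cancelled,
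$$\int_{t_1}^{t_2}p\cdot W(x)\,dt=\frac{d}{d\varepsilon}J(x^\varepsilon)\Big|_{\varepsilon=0^+}\ge0 .$$
Almost every $t_1$ is allowed, and the integrand is continuous, so the inequality follows. For the last assertions, take $W=\pm[g_j,g_k]$, $W=\nabla_{gb}(gb)$, and $W=-\nabla_{g_j}g_j$, respectively. ///

**Example 8.1.** Take the flow law with $g=(1,x_1)$, $f=0$, $x_0=0$, $U=[-1,1]$, $a_1=0$, and $J=x_1(T)^2-x_2(T)$. For $K\equiv1$ we have $x_2=x_1^2/2$, so $u\equiv0$ is optimal. For every kernel and every fixed set of switching times, the first variation of $J$ vanishes at $u\equiv0$, so the first-order conditions of [BS1] hold.

For infinite slope, however, $p\cdot\nabla_gg=-K(T-t)<0$ near $T$, and $u\equiv0$ is not optimal. In fact, adding a large multiple of $\nabla_gg=e_2$ near $T$ shows, by theorem 4.1, that $\inf J=-\infty$.

## 9. Application to fractional differential equations.

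Now let $K(t)=t^{\alpha-1}/\Gamma(\alpha)$, with $0<\alpha<1$. An impulse would make the state unbounded, so we use ordinary inputs of unrestricted size. The trajectories are the solutions of the Caputo equation
$$x=x_0+K*\big(F[x]+g(x)w\big),\qquad w\in L^\infty(0,T;\mathbb R^m). \tag{9.1}$$
We assume (C2), and we assume that the $g_j$ are smooth and pointwise independent. In this section $\Delta$ denotes their span, and $\vartheta=\pi\alpha/2$. For Hermitian $m\times m$ matrices $P$, put
$$\Lambda_x(P)=\operatorname{Re}\Big(e^{i\vartheta}\sum_{j,k}P_{jk}\nabla_{g_j}g_k(x)\Big),\qquad\mathcal C_\alpha(x)=\Delta_x+\{\Lambda_x(P):P\ge0\}.$$
We call $x$ *nondegenerate* if either $\mathcal C_\alpha(x)=\mathbb R^n$, or some $\lambda\perp\Delta_x$ satisfies
$$\lambda\cdot\Lambda_x(P)>0\qquad\text{for all }P\ge0,\ P\ne0 . \tag{9.2}$$
Both alternatives are open conditions on the 1-jet of $g$ at $x$. Together they are dense. Indeed, if $\mathcal C_\alpha(x)\neq\mathbb R^n$, some $\lambda\ne0$ is nonnegative on it, and adding a small positive multiple of $\lambda$ to each $\nabla_{g_j}g_j(x)$ gives (9.2).

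**Theorem 9.1.** *Under these assumptions, let $y=x_0+K*(F[y]+v)$ with $v\in L^\infty$, and let all points of $y$ be nondegenerate. Then $y$ is a uniform limit of trajectories of (9.1) if and only if $v(t)\in\mathcal C_\alpha(y(t))$ a.e.*

*Proof: Sufficiency.* Define $\Pi$ and $A$ from $\ell(t)=t^{-\alpha}/\Gamma(1-\alpha)$, and put $\mathcal D=A$. Since $K*\ell=1$, we again have $K*\mathcal De=e$ for Lipschitz $e$ vanishing for $t\le0$. Lemma 3.2 is unchanged, and $K*$ maps $L^\infty$ boundedly into the Hölder space $C^\alpha$.

Lemma 4.2 holds with $|w|\le C\varepsilon\omega^\alpha$, provided that $\varepsilon\log\omega\to0$. In its proof, let $M$ be the $C^\alpha$ seminorm of $\xi$. The term $\psi_\zeta\bar\xi'$ is absent, and
$$|\xi-\bar\xi|\le CM\omega^{-\alpha},\qquad|d_r\bar\xi|\le M\min(r^\alpha,r\omega^{1-\alpha}).$$
Thus $|E|\le C\varepsilon M\log\omega$, and the argument concludes as before.

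We have $\hat A(\omega)=e^{i\vartheta}\omega^\alpha+O(1)$. The construction of lemma 4.3(a), with $\varepsilon^2\omega^\alpha=2$, therefore adds the field (4.3) without enlarging the closure. For $X_1=gb$ and $X_2=gb'$, this field is $\Lambda(P)$ with $P_{jk}=\bar\zeta_j\zeta_k$ and $\zeta=b-ib'$. Hence any finite number of fields $\Lambda(P)$, $P\ge0$, may be added.

Write $v=g(y)w+\Lambda_y(P)$ with $w$ and $P\ge0$ bounded and measurable. This is possible under (9.2), which bounds $\operatorname{tr}P$. It is also possible where $\mathcal C_\alpha=\mathbb R^n$, since finitely many of the fields then positively span $\mathbb R^n$ in a neighborhood. We conclude as in step 2 of theorem 6.1.

*Necessity.* Let $t_0\in(0,T)$ be a Lebesgue point of $v$, and suppose that (9.2) holds at $x_*=y(t_0)$. Then $\mathcal C_\alpha(x_*)$ is closed, and the vectors satisfying (9.2) are dense in its dual cone. It suffices to prove $\lambda\cdot v(t_0)\ge0$ for each such $\lambda$.

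Let $Q(x)$ be the orthogonal projection onto $\Delta_x^\perp$. Put
$$\mu(x)=Q(x)\big(\lambda-R\,Q(x_*)(x-x_*)\big),\qquad S=D\mu(x_*),$$
where $R>0$. Differentiating $\mu\cdot g_k=0$ gives $(Sg_j)\cdot g_k=-\lambda\cdot\nabla_{g_j}g_k$ at $x_*$. By (9.2), the Hermitian form $\operatorname{Re}(e^{i\vartheta}S\bar Z\cdot Z)$ is negative definite on $\Delta_{x_*}\otimes\mathbb C$. The parameter $R$ contributes $-R\cos\vartheta\,|Q(x_*)Z|^2$ to this form. For large $R$ there is therefore $\kappa>0$ with
$$\operatorname{Re}(e^{i\vartheta}S\bar Z\cdot Z)\le-2\kappa|Z|^2\qquad(Z\in\mathbb C^n). \tag{9.3}$$

For real, compactly supported functions of class $C^\alpha$, define
$$\mathcal B(f,E)=\frac1{2\pi}\int(i\omega)^\alpha\,\overline{\hat f}\cdot\hat E\,d\omega,\qquad[E]^2=\frac1{2\pi}\int|\omega|^\alpha|\hat E|^2d\omega=C_\alpha\iint\frac{|E(t)-E(t')|^2}{|t-t'|^{1+\alpha}}\,dt\,dt'.$$
Then $|\mathcal B(f,E)|\le[f][E]$, and (9.3) gives $\mathcal B(SE,E)\le-2\kappa[E]^2$.

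Let trajectories $x_k$, with inputs $w_k$, converge to $y$. Then $e_k=x_k-y=K*h_k$, where
$$h_k=F[x_k]-F[y]+g(x_k)w_k-v .$$
Take a smooth $\chi\ge0$ supported near $t_0$, and put $E_k=\chi e_k$, $f_k=\chi\mu(x_k)$. For smooth $e$ vanishing for $t\le0$,
$$A(\chi e)-\chi Ae=\int(\chi(t)-\chi(t-r))\,e(t-r)\,\Pi(dr)=O(\|e\|).$$
Approximating $h_k$ boundedly a.e. by functions in $C_c^\infty(0,T)$, and then using $\mu\cdot g_j=0$, we obtain
$$\mathcal B(f_k,E_k)=\int\chi^2\mu(x_k)\cdot h_k\,dt+O(\|e_k\|)\ \longrightarrow\ -\int\chi^2\mu(y)\cdot v\,dt . \tag{9.4}$$

On the other hand,
$$f_k=\chi\mu(y)+SE_k+N_kE_k,\qquad N_k=\int_0^1D\mu(y+se_k)\,ds-S .$$
If the support of $\chi$ is short and $k$ is large, then $|N_k|\le\kappa$ on it. For a pair of times with $\chi(t')\le\chi(t)$, the increment of $N_kE_k$ is at most
$$\kappa|E_k(t)-E_k(t')|+C\|e_k\|\,\chi(t')\big(|y(t)-y(t')|+|e_k(t)-e_k(t')|\big).$$
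For $a=y$ or $a=e_k$, we have
$$\chi(t')|a(t)-a(t')|\le|(\chi a)(t)-(\chi a)(t')|+\|a\|\,|\chi(t)-\chi(t')|.$$
Consequently $[N_kE_k]\le(\kappa+o(1))[E_k]+o(1)$.

Since $E_k\to0$ in $L^2$ and $[\chi\mu(y)]<\infty$, a splitting into low and high frequencies gives $|\mathcal B(\chi\mu(y),E_k)|\le o(1)(1+[E_k])$. Altogether,
$$\mathcal B(f_k,E_k)\le-(\kappa-o(1))[E_k]^2+o(1)(1+[E_k])\le o(1).$$
By (9.4), $\int\chi^2\mu(y)\cdot v\,dt\ge0$. Concentrating $\chi$ at $t_0$ gives $\lambda\cdot v(t_0)\ge0$. ///

**Remark 9.1.** If $n\ge m^2+m$, the vectors $g_j$ and $\nabla_{g_j}g_k$ are independent for a generic 1-jet. Then (9.2) holds for a normal $\lambda$ with $\lambda\cdot\nabla_{g_j}g_k=\delta_{jk}$. Near such a point not all curves can be approximated, however close $\alpha$ is to 1. For $\alpha=1$, two bracket generating fields suffice in any dimension [HH].

**Example 9.1.** The fields $g_1=(1,0,\gamma x_1-x_2)$ and $g_2=(0,1,\gamma x_2+x_1)$ are bracket generating for every real $\gamma$. Here
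$$\Lambda(P)=(\gamma\cos\vartheta\operatorname{tr}P-2\sin\vartheta\operatorname{Im}P_{12})\,e_3 ,$$
and $2\operatorname{Im}P_{12}/\operatorname{tr}P$ ranges over $[-1,1]$. If $\tan(\pi\alpha/2)>|\gamma|$, every Lipschitz curve starting at $x_0$, and hence every continuous one, is a uniform limit of trajectories. If $\tan(\pi\alpha/2)<|\gamma|$, the limit velocities $\mathcal C_\alpha$ form only a half-space.
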